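# A short proof that the Fisher geometry of beta distributions is negatively curved

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary, self-contained proof that the Fisher information metric of beta distributions has strictly negative curvature everywhere. Earlier proofs import results of Yang on ratios of polygamma functions. We show that the sign depends only on the convexity of the trigamma function on a log-log scale, which follows from one change of variable and the Cauchy–Schwarz inequality. The same property gives the negative curvature of Dirichlet distributions in every dimension.

## 1. Introduction

Information geometry treats a parametric family of probability distributions as a Riemannian manifold, with the Fisher information as its metric (Rao, 1945). The sign of the curvature matters for statistics on such a space, since means are unique on a complete, simply connected manifold of nonpositive curvature (Karcher, 1977). For univariate Gaussians the curvature is a negative constant. For beta distributions it is a combination of polygamma functions whose sign is not apparent.

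Le Brigant et al. (2020, Theorem 1) proved that this sign is always negative; see also Le Brigant and Puechmorel (2019). They reduce the question to the sub-additivity of $\psi'/\psi''$, where $\psi$ is the digamma function, and quote that property from Yang (2017, Corollary 4). A second proof, by Le Brigant et al. (2021), uses an embedding in Minkowski space and covers Dirichlet distributions. It quotes from Yang the concavity of $\psi'/\psi''$, which amounts to a cubic inequality between $\psi'$, $\psi''$, $\psi'''$ and $\psi''''$. Recent studies of this curvature (Qi, 2026; Cortés Oyarce and Petrache, 2026) still refer to these arguments for its sign on the whole parameter space.

The proof given here does without Yang's results. It needs only that $-x\psi''(x)/\psi'(x)$ is strictly decreasing. This weaker fact is due to Alzer (2001, Lemma 2), and Nantomah et al. (2023, Theorem 2.1) deduced from it that $\ln\psi'(e^s)$ is convex in $s$. We go in the opposite direction. After a rescaling, the convexity can be read directly off the integral that represents $\psi'$, so Alzer's lemma need not be quoted either. Our contribution is this route to the theorem, in which the only input on special functions is that integral.

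Section 2 states the monotonicity property and the theorem, and Section 3 applies the same property to Dirichlet distributions. Appendices A and B contain the entire proof for beta distributions, including the derivation of the curvature from its definition.

## 2. Fisher geometry of beta distributions

### 2.1 The Fisher information metric

For $x,y>0$, the beta distribution has density $e^{-\varphi(x,y)}t^{x-1}(1-t)^{y-1}$ on $(0,1)$, where

$$
\varphi(x,y)=\ln\Gamma(x)+\ln\Gamma(y)-\ln\Gamma(x+y).
$$

As in any exponential family, the Fisher metric $g$ is both the Hessian of $\varphi$ and the covariance matrix of the sufficient statistic, here $(\ln t,\ln(1-t))$. No nonzero linear combination of these two functions is constant, so $g$ is positive definite. With $\psi=(\ln\Gamma)'$ and

$$
z=x+y,\qquad a=\psi'(x),\qquad b=\psi'(y),\qquad c=\psi'(z),
$$

we have

$$
g=\begin{pmatrix}a-c&-c\\-c&b-c\end{pmatrix},\qquad
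g^{-1}=\frac1\Delta\begin{pmatrix}b-c&c\\c&a-c\end{pmatrix},\tag{1}
$$

where $\Delta=\det g>0$. The *beta manifold* is the quadrant $(0,\infty)^2$ with this metric.

### 2.2 The trigamma function on a log-log scale

The classical formula (Abramowitz and Stegun, 1972, 6.4.1)

$$
\psi'(x)=\int_0^\infty\frac{t\,e^{-xt}}{1-e^{-t}}\,dt,\qquad x>0,\tag{2}
$$

shows that $\psi'>0$ and $\psi''<0$. The function

$$
\rho(x)=-\frac{x\,\psi''(x)}{\psi'(x)}
$$

is therefore positive. It is minus the slope of $\psi'$ on a log-log plot.

**Proposition 1.** *The function $\rho$ is strictly decreasing on $(0,\infty)$.*

The proof, in Appendix A, uses the fact that an integral of log-convex functions is log-convex. This device is familiar from Artin's treatment of the gamma function (Artin, 1964). We apply it in the variable $\ln x$ instead of $x$.

### 2.3 Negative curvature and Fréchet mean

**Theorem 1** (Le Brigant et al., 2020). *The sectional curvature $K$ of the beta manifold satisfies $K(x,y)<0$ for all $x,y>0$.*

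The proof, in Appendix B, writes $-K$ as a combination of $\rho(x)-\rho(x+y)$ and $\rho(y)-\rho(x+y)$ with positive coefficients. Both differences are positive by Proposition 1. This regrouping is the familiar argument that a function $F$ is sub-additive when $F(x)/x$ decreases.

The beta manifold is also simply connected, and it is complete (Le Brigant et al., 2021). Theorem 1 thus gives every finite set of beta distributions a unique Fréchet mean. Completeness plays no part in the proof of the theorem.

## 3. Application to Dirichlet distributions

Dirichlet distributions with $n\ge2$ parameters form an exponential family on the simplex. Their Fisher metric is the positive definite Hessian of

$$
\varphi(x_1,\dots,x_n)=\sum_{i=1}^n\ln\Gamma(x_i)-\ln\Gamma(x_1+\dots+x_n)
$$

on $(0,\infty)^n$. Proposition 1 replaces Yang's results here as well.

**Theorem 2** (Le Brigant et al., 2021). *All sectional curvatures of this metric are strictly negative.*

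The proof is in Appendix C and is not needed for Theorem 1. As in the original argument, it shows that a certain quadratic form is positive definite. Up to a factor, that form is the second fundamental form found by Le Brigant et al. (2021), but we obtain it without an embedding.

## 4. Conclusion

The negative curvature of the beta manifold comes down to the fact that $(e^t-1)/t$ increases with $t$. This makes the trigamma function convex on a log-log scale, which fixes the sign of each of the two terms of the curvature. The argument uses no asymptotic expansion and no inequality involving $\psi'''$ or $\psi''''$. Yang's stronger result remains useful for finer questions, such as the monotonicity of $K(x,x)$ (Qi, 2026).

## Appendix A. Proof of Proposition 1

Set $x=e^s$ and substitute $t=ue^{-s}$ in (2):

$$
H(s):=e^{2s}\psi'(e^s)=\int_0^\infty h_u(s)\,du,\qquad
h_u(s)=\frac{u\,e^{-u}}{1-\exp(-ue^{-s})}.
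$$

For fixed $u>0$,

$$
(\ln h_u)'(s)=\frac{t}{e^t-1}=\Big(1+\frac t{2!}+\frac{t^2}{3!}+\cdots\Big)^{-1}.
$$

This is strictly increasing in $s$, because $t=ue^{-s}$ is strictly decreasing. So $\ln h_u$ is strictly convex. For $s\ne s'$, this convexity and the Cauchy–Schwarz inequality give

$$
H\Big(\frac{s+s'}2\Big)<\int_0^\infty\sqrt{h_u(s)\,h_u(s')}\,du\le\sqrt{H(s)H(s')}.
$$

The smooth function $\ln H$ is therefore strictly convex, and its derivative $2-\rho(e^s)$ is strictly increasing. ∎

## Appendix B. Proof of Theorem 1

We first derive the classical curvature identity for a Hessian metric (see e.g. Totaro, 2004). For constant vector fields $u,v,w$, the Koszul formula reads

$$
2g(\nabla_uv,w)=\partial_u\partial_v\partial_w\varphi.
$$

Thus $2\nabla_uv$ is the gradient of the function $g_{uv}=g(u,v)$. Let $R(u,v)=g(\nabla_u\nabla_vv-\nabla_v\nabla_uv,\,u)$ be the numerator of the sectional curvature. Since $\nabla$ is compatible with $g$,

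$$
R(u,v)=\partial_u\,g(\nabla_vv,u)-\partial_v\,g(\nabla_uv,u)+g(\nabla_uv,\nabla_vu)-g(\nabla_uu,\nabla_vv).
$$

The first two terms cancel, each derivative being $\frac12\partial_u^2\partial_v^2\varphi$. Writing $\langle\cdot,\cdot\rangle$ for the inner product $g^{-1}$ on differentials, we get

$$
4R(u,v)=\langle dg_{uv},dg_{uv}\rangle-\langle dg_{uu},dg_{vv}\rangle.\tag{3}
$$

Now take $u=\partial_x$ and $v=\partial_y$, so that $R(u,v)=\Delta\cdot K$. By (1) and (3),

$$
4\Delta\cdot K=\langle dc,dc\rangle-\langle da-dc,\,db-dc\rangle
=\langle da,dc\rangle+\langle db,dc\rangle-\langle da,db\rangle.
$$

The definition of $\rho$ gives $da=-a\rho(x)\,dx/x$, and likewise for $db$ and $dc$. Since $dz=dx+dy$, the inverse matrix in (1) gives

$$
\langle dx,dz\rangle=\frac b\Delta,\qquad
\langle dy,dz\rangle=\frac a\Delta,\qquad
\langle dx,dy\rangle=\frac c\Delta.
$$

Substituting, and then using $z=x+y$ to split the last term, we obtain

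$$
\begin{aligned}
K&=\frac{abc}{4\Delta^2xyz}\Big[y\rho(x)\rho(z)+x\rho(y)\rho(z)-z\rho(x)\rho(y)\Big]\\
&=-\frac{abc}{4\Delta^2xyz}\Big[x\rho(y)\big(\rho(x)-\rho(z)\big)+y\rho(x)\big(\rho(y)-\rho(z)\big)\Big].
\end{aligned}
$$

As $z>x$ and $z>y$, both terms in the last bracket are strictly positive by Proposition 1. Hence $K<0$. ∎

## Appendix C. Proof of Theorem 2

Put $x_0=x_1+\dots+x_n$, and $u_0=u_1+\dots+u_n$ for a vector $u$. Let $a_i=\psi'(x_i)$ for $0\le i\le n$, and let $\varepsilon_0=-1$ and $\varepsilon_1=\dots=\varepsilon_n=1$. Then

$$
g_{uv}=\sum_{i=0}^n\varepsilon_ia_iu_iv_i,\qquad
dg_{uv}=-\sum_{i=0}^n\varepsilon_ia_i\frac{\rho(x_i)}{x_i}\,u_iv_i\,dx_i.
$$

The number $D=1/a_0-\sum_{i=1}^n1/a_i$ is positive, because $\det g=a_0a_1\cdots a_nD$. Moreover,

$$
\langle dx_i,dx_j\rangle=\frac{\varepsilon_i\delta_{ij}}{a_i}+\frac1{Da_ia_j},\qquad 0\le i,j\le n.
$$

For $i,j\ge1$ this is the Sherman–Morrison formula for $g^{-1}$, and the remaining cases follow by summing over an index.

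Identity (3) holds in any dimension. When we insert these expressions, the terms containing $\delta_{ij}$ cancel and leave

$$
4D\,R(u,v)=Q(u,v)^2-Q(u,u)\,Q(v,v),\qquad
Q(u,v)=\sum_{i=0}^n\varepsilon_i\frac{\rho(x_i)}{x_i}\,u_iv_i.
$$

For $u\ne0$, Proposition 1 and the Cauchy–Schwarz inequality give

$$
Q(u,u)>\rho(x_0)\Big(\sum_{i=1}^n\frac{u_i^2}{x_i}-\frac{u_0^2}{x_0}\Big)\ge0.
$$

So $Q$ is positive definite, and $R(u,v)<0$ whenever $u$ and $v$ are linearly independent. ∎
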